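\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bmu}{{\bm \mu}}
\newcommand{\bbeta}{{\bm \beta}}
\newcommand{\blam}{{\bm \lambda}}
\newcommand{\bSig}{{\bm \Sigma}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Proof of Posterior Consistency for Bayesian Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian empirical likelihood combines a prior with a likelihood defined by moment constraints.
The main theorem of Cheng and Zhao (2022) asserts that, under a prior mass condition, the posterior of a $p$-dimensional mean contracts almost surely at the rate $e_n=(p/n)^{1/2-\delta}$.
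We give a short proof in which the Lagrange multiplier never appears.
One elementary product bounds the empirical likelihood from below near the sample mean and from above everywhere else.
As printed, the theorem is false, and it needs two repairs.
The largest centered observation must be $o(1/e_n)$, and the radius must be multiplied by a constant if the covariance matrix has condition number above four.
We show that both repairs are necessary.
The rate, the class of priors and the almost sure convergence are unchanged.
The argument also gives variable selection consistency, and it applies to the Laplace prior and to linear regression.
\end{abstract}

\section{Introduction}

Empirical likelihood (EL) was introduced by Owen (1988; 1990) and extended to linear models by Owen (1991).
Hjort et al. (2009) and Chen et al. (2009) let the dimension $p$ grow with the sample size $n$, and Tang and Leng (2010) added a penalty in order to select variables.
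The standard analysis has four steps.
One shows that the parameter is interior to the convex hull of the data, bounds the Lagrange multiplier, expands the multiplier, and substitutes the expansion into the log likelihood.
Peng and Schick (2013, Section 5) turned these steps into deterministic inequalities.
Recently, Shen and Xu (2026) refined them to reach $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian data.

Lazar (2003) proposed Bayesian empirical likelihood (BEL), in which EL takes the place of the likelihood in Bayes' formula.
Yang and He (2012) and Xi et al. (2016) studied its asymptotics in quantile regression, and Chang et al. (2024) developed a penalized version.
Cheng and Zhao (2022) stated almost sure posterior consistency for growing $p$ and for every prior with enough mass near the truth.
This is their Theorem 3.1 for a mean vector, and their Theorem 3.4 is its regression analogue.
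Their proofs are in an online supplement, which we have not seen.
According to their Section 4.2.2, it develops a normal approximation to EL that is valid near the true value.

In this paper, we show that consistency needs none of the four steps.
EL is a supremum over weights, so one feasible choice of weights bounds it from below.
The inequality $y\le e^{y-1}$ bounds it from above, at any distance from the truth.
Both bounds reduce to the same explicit product, and the only probabilistic input is a strong law for the sample mean and covariance.
The proof also shows which hypotheses the theorem needs.
Its printed form has counterexamples, so we prove a corrected form and show that the corrections cannot be avoided.

The ingredients are known.
The feasible weights are those of Euclidean likelihood (Owen, 1991), and linear reweighting is used in a similar way by Duchi et al. (2021).
The upper bound is weak duality; see Gao et al. (2026, Lemma A.9) for a scalar version.
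Evaluating the dual at a short trial vector is a device found in Newey and Smith (2004).
Bounding the numerator and denominator of a posterior separately goes back to Schwartz (1965), and Armagan et al. (2013) did so for shrinkage priors.
The closest earlier result to our Lemma \ref{lem:bound} is Lemma 5.2 of Peng and Schick (2013), which gives a finer expansion but is local and goes through the multiplier.

Section 2 defines the posteriors, Section 3 states the results, and Section 4 discusses them.
All proofs are in the Supplementary Material at the end of this paper.
Its first two subsections are the complete proof of the main theorem.

\section{BEL for means and linear models}

\subsection{BEL for the mean vector $\mu$}

Let $\bx_1,\ldots,\bx_n\in\mathbb{R}^p$ be independent with mean $\bmu_0$ and covariance $\bSig$.
The EL ratio, and the posterior under a prior $\Pi=\Pi_n$, are
\[
R(\bmu)=\sup\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_i\bx_i=\bmu\Big\},
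\]
\[
\Pi(\mathcal B\mid{\bf X})=\int_{\mathcal B}R\,d\Pi\Big/\int R\,d\Pi .
\]
We set $R=0$ when no weights are feasible.
The posterior is defined when the denominator is positive.

An almost sure statement needs a link between the samples for different $n$, which Cheng and Zhao leave implicit.
We take $p=p_n$ nondecreasing, and let $\bx_i$ consist of the first $p$ entries of the $i$th row of an array $(X_{ij})$ with i.i.d.\ rows.
General triangular arrays of independent vectors are treated in Section S.5.

\subsection{BEL for linear models}

Let $y_i=\bx_i^T\bbeta_0+\epsilon_i$, where the $\bx_i$ are as above and have mean zero.
The ratio $R(\bbeta)$ and the posterior are defined in the same way, with the last constraint replaced by $\sum_i w_i\bx_i(y_i-\bx_i^T\bbeta)={\bf 0}$.

\section{Consistency of the posterior and of variable selection}

Throughout, we assume that
\[
e_n=(p/n)^{1/2-\delta},\qquad 0<\delta<1/2,\qquad p\le n^{1/2}\ \text{ for large } n.
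\]
Thus $e_n\to0$ and $ne_n^2/p=(n/p)^{2\delta}\ge n^{\delta}$.
Cheng and Zhao require, for some $k\ge3$, that
\begin{equation}\label{eq:growth}
\frac{p^{1-\delta-1/(4k)}}{n^{1/2-\delta-1/(4k)}}=e_n\,p^{1/2}(n/p)^{1/(4k)}\to0 .
\end{equation}
For $p\le n$ this gives $p^2/n\le e_n^2p\to0$, so it implies our assumptions.

\subsection{Consistency for the mean vector}

Write $\bz_i=\bx_i-\bmu_0$ and $M_n=\max_{i\le n}\|\bz_i\|$.
The first two conditions below are those of Cheng and Zhao.
We use the third in place of the second.

\begin{description}
\item[Condition 1] The extreme eigenvalues $\sigma_1\le\sigma_p$ of $\bSig$ satisfy $\liminf\sigma_1>L>0$ and $\limsup\sigma_p<U<\infty$.
\item[Condition 2] The moments $E|X_{ij}|^k$ are bounded, where $k\ge3$.
\item[Condition A] $e_nM_n\to0$ almost surely.
\end{description}

We keep their condition on the prior. For a constant $c_1>0$ and all large $n$,
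\begin{equation}\label{eq:prior}
\Pi(\|\bmu-\bmu_0\|^2<a_nU)>e^{-nd_n},\qquad a_n+d_n<b_n=\frac{c_1^2e_n^2}{4U}.
\end{equation}
Note that \eqref{eq:prior} forces $a_n,d_n>0$.
Let $\rho=\limsup\sigma_p/\sigma_1$.

\begin{theorem}[Posterior consistency]\label{thm:mean}
Assume Conditions 1 and A, and let the prior satisfy \eqref{eq:prior}.
Fix $\kappa\ge1$ with $4\kappa^2>\rho$.
Then there is $c>0$ such that, almost surely, for all large $n$ the posterior is defined and
\begin{equation}\label{eq:main}
\Pi(\|\bmu-\bmu_0\|>\kappa c_1e_n\mid{\bf X})\le\exp(-cne_n^2)\to0 .
\end{equation}
In particular, $\kappa=1$ is allowed when $\rho<4$.
\end{theorem}

Theorem 3.1 of Cheng and Zhao asserts convergence to zero with $\kappa=1$, under Conditions 1--2 and \eqref{eq:growth}.
The next theorem shows that both departures from that statement are forced.
We say that consistency fails if it is not almost surely true that the posterior probability in \eqref{eq:main} is eventually defined and tends to zero.

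\begin{theorem}[Necessity]\label{thm:sharp}
Assume Condition 1 and fix $\kappa\ge1$.
\begin{itemize}
\item[(a)] If Condition A fails, then consistency fails for some $c_1$ and some prior satisfying \eqref{eq:prior}.
If $\limsup e_nM_n=\infty$ almost surely, this happens for every $c_1$.
\item[(b)] If Condition A holds and $4\kappa^2<\rho$, then for every $c_1$ consistency fails for some prior satisfying \eqref{eq:prior}.
\end{itemize}
\end{theorem}

For example, take $p$ fixed, independent scaled $t_5$ coordinates, $k=3$ and $\delta=1/3$.
Conditions 1--2 and \eqref{eq:growth} hold.
But $e_n$ is of order $n^{-1/6}$ and the sixth moment is infinite, so $\limsup e_nM_n=\infty$ by the second Borel--Cantelli lemma.
The printed theorem therefore fails for these data.

Thus Theorem \ref{thm:mean} proves the printed statement for every distribution of the rows for which that statement is true, except possibly on the boundary $\rho=4$.
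There it gives every $\kappa>1$.
Condition A can be checked from moments as follows.

\begin{theorem}[Moment conditions]\label{thm:moments}
Under Condition 1, each of the following implies Condition A.
\begin{itemize}
\item[(a)] Condition 2 holds and $e_n\,p^{1/2}n^{1/k}\log(2p)=O(1)$.
\item[(b)] The growth condition \eqref{eq:growth} holds and $E\big|\|\bz_1\|^2-\tr\bSig\big|^{2k}=O(p^k)$.
\end{itemize}
\end{theorem}

For fixed $p$, the moment bound in (b) asks for $4k$ moments.
For growing $p$, it holds when $\bz_1={\bm\Gamma}{\bf f}$, where ${\bf f}$ has independent standardized entries with bounded $4k$th moments.
This follows from the inequality $E|{\bf f}^T{\bf A}{\bf f}-\tr{\bf A}|^{2k}\le C(\tr{\bf A}^2)^k$ for symmetric ${\bf A}$ (Whittle, 1960), applied to ${\bf A}={\bm\Gamma}^T{\bm\Gamma}$.
So \eqref{eq:growth} is sufficient as printed in factor models of the kind used by Chen et al. (2009).

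We now turn to variable selection.
For a threshold $r$, put $\tilde\mu_j=\mu_jI(|\mu_j|>r)$.

\begin{theorem}[Variable selection consistency]\label{thm:select}
Under the conditions of Theorem \ref{thm:mean}, let $r=\kappa c_1e_n$, and suppose that every non-zero $\mu_{0,j}$ has $|\mu_{0,j}|>2r$.
Then the posterior probability that $\tilde\bmu$ and $\bmu_0$ have the same support tends to one almost surely.
\end{theorem}

For the Laplace prior, the factor $\kappa$ is not needed.

\begin{theorem}\label{thm:lasso}
Assume Conditions 1 and A, and let $\|\bmu_0\|_1$ be bounded, as it is when the number of non-zero means is fixed.
Let the prior density be $\prod_j(\gamma/2)e^{-\gamma|\mu_j|}$, where $0<\gamma=O\{n(p/n)^{1-h}\}$ and $0<h<2\delta$.
Then the conclusions of Theorems \ref{thm:mean} and \ref{thm:select} hold with $\kappa=1$, for every $c_1>0$ and every $\rho$.
\end{theorem}

\subsection{Consistency for $\beta$ in the linear regression model}

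For regression we need a condition on the errors and an analogue of Condition A.

\begin{description}
\item[Condition B] The errors are i.i.d.\ and independent of the covariates, with mean zero and variance $\tau^2\in(0,\infty)$. Almost surely, $e_n\max_{i\le n}\|\bx_i\|(1+|\epsilon_i|)\to0$.
\end{description}

\begin{theorem}[Posterior consistency]\label{thm:reg}
Assume Conditions 1 and B.
Let the prior satisfy \eqref{eq:prior} with $\bbeta,\bbeta_0,c_5$ in place of $\bmu,\bmu_0,c_1$.
There is a constant $K=K(L,U,\tau)$ such that, for $c_4\ge Kc_5$,
\[
\Pi(\|\bbeta-\bbeta_0\|>c_4e_n\mid{\bf X},{\bf y})\to0\quad\text{almost surely.}
\]
If every non-zero $\beta_{0,j}$ has $|\beta_{0,j}|>2c_4e_n$, then thresholding at $c_4e_n$ is consistent in the sense of Theorem \ref{thm:select}.
\end{theorem}

Cheng and Zhao do not specify the relation between $c_4$ and $c_5$, and they assume three moments of the errors.
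That is not enough.
If $p=1$ and $x_i=\pm1$, the regression problem is the mean problem for the data $x_iy_i$, and $t_5$ errors give the counterexample above.
We do not claim that Condition B is necessary for every design.

\section{Discussion}

A limit law for the EL ratio requires its logarithm up to an error $o(p^{1/2})$, and expanding the multiplier provides that accuracy.
Posterior contraction tolerates an error $o(ne_n^2)$, and outside a small ball it needs only an upper bound.
A trial vector is then as useful as the exact multiplier.
Since the resulting bound is deterministic and uniform in the parameter, no tests or covering arguments are needed.

Condition A reflects a real feature of EL.
Moving weight onto an observation of size $M_n$ shifts the mean by $e_n$ at a log likelihood cost of order $ne_n/M_n$.
The prior condition allows the log prior to favor wrong values by an amount of order $ne_n^2$.
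For the data to overrule every such prior, $e_nM_n$ must be small.

\section*{SUPPLEMENTARY MATERIAL}

\subsection*{S.1\quad Two lemmas}

The first lemma is deterministic.
Let $\bv_1,\ldots,\bv_n\in\mathbb R^p$ have mean $\bar\bv$ and nonsingular covariance $\bS=n^{-1}\sum_i(\bv_i-\bar\bv)(\bv_i-\bar\bv)^T$.
Write $|{\bf a}|_{\bS}=\|\bS^{-1/2}{\bf a}\|$, and let $R$ be the EL ratio for the mean of these vectors.

\begin{lemma}\label{lem:bound}
Let $t>0$ satisfy $\varepsilon:=t\max_i|\bv_i-\bar\bv|_{\bS}\le1/2$. Then
\begin{align*}
\log R(\bmu)&\ge-nt^2(1/2+\varepsilon)\quad\text{if }|\bmu-\bar\bv|_{\bS}\le t,\\
\log R(\bmu)&\le-nt^2(1/2-\varepsilon)\quad\text{if }|\bmu-\bar\bv|_{\bS}\ge t.
\end{align*}
\end{lemma}

\begin{proof}
By affine invariance, assume that $\bar\bv={\bf 0}$ and $\bS={\bf I}$.
Since $\log(1+y)\ge y-(1/2+\varepsilon)y^2$ for $|y|\le\varepsilon\le1/2$,
\begin{equation}\label{eq:product}
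\prod_i(1+\blam^T\bv_i)\ge\exp\{-nt^2(1/2+\varepsilon)\}\qquad\text{whenever }\|\blam\|\le t.
\end{equation}
If $\|\bmu\|\le t$, the weights $w_i=(1+\bmu^T\bv_i)/n$ are positive, sum to one and satisfy $\sum_iw_i\bv_i=\bmu$.
So \eqref{eq:product} is the first bound.
If $\|\bmu\|\ge t$, take $\blam=-t\bmu/\|\bmu\|$.
For any feasible weights, the inequality $y\le e^{y-1}$ gives
\[
\prod_i nw_i(1+\blam^T\bv_i)\le\exp(n\blam^T\bmu)\le\exp(-nt^2).
\]
Dividing by \eqref{eq:product} gives the second bound.
\end{proof}

The second lemma is a strong law, proved by the classical truncation method.
We use Bernstein's inequality in the following form (Pinelis, 1994, Section 3).
If $\zeta_i$ are independent centered vectors in a Euclidean space, with $\|\zeta_i\|\le B$ and $\sum_iE\|\zeta_i\|^2\le V$, then
\[
\Pr\Big(\Big\|\sum_i\zeta_i\Big\|\ge y\Big)\le2\exp\{-y^2/(2V+2By)\},\qquad y>0 .
\]
Matrices carry the Frobenius norm.

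\begin{lemma}\label{lem:slln}
Under Conditions 1 and A, the sample mean and covariance of the $\bx_i$ satisfy $\|\bar\bx-\bmu_0\|=o(e_n)$ and $\|\bS-\bSig\|\to0$ almost surely.
\end{lemma}

\begin{proof}
Put $\xi_i=(\bz_i/e_n,\ \bz_i\bz_i^T)$.
It suffices to show that $\|\bar\xi-E\bar\xi\|\to0$.
Let $\xi_i'=\xi_iI(e_n\|\bz_i\|\le2)$.
By Condition A, $\bar\xi=\bar\xi'$ for all large $n$.
We have $\|\xi_i'\|\le6/e_n^2$ and $E\|\xi_i'\|^2\le9E\|\bz_i\|^2/e_n^2\le9Up/e_n^2$.
Hence, for each $s>0$,
\[
\Pr(\|\bar\xi'-E\bar\xi'\|\ge s)\le2\exp\{-ne_n^2s^2/(18Up+24s)\}.
\]
This is summable because $ne_n^2/p\ge n^\delta$.
The truncation bias $\|E\bar\xi-E\bar\xi'\|$ is at most $2\Lambda_n$, where
\[
\Lambda_n=n^{-1}\sum_iE\{\|\bz_i\|^2I(e_n\|\bz_i\|>2)\}.
\]

It remains to show that $\Lambda_n\to0$.
Write $\bz_{i,m}$ for $\bz_i$ in dimension $p_m$.
The events $A_m=\{e_m\|\bz_{m,m}\|>1\}$ are independent, and by Condition A only finitely many occur.
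So $\sum_m\Pr(A_m)<\infty$.
Suppose that $y:=e_n^2\|\bz_{1,n}\|^2>4$.
Since $p_m$ and $me_m^2$ are nondecreasing, $e_m\|\bz_{1,m}\|>1$ for all $n\le m<yn$.
There are at least $yn/2\ge\|\bz_{1,n}\|^2/2$ such $m$.
Taking expectations gives $\Lambda_n\le2\sum_{m\ge n}\Pr(A_m)\to0$.
\end{proof}

\subsection*{S.2\quad Proof of Theorem \ref{thm:mean}}

Work on the almost sure event where Condition A and Lemma \ref{lem:slln} hold.
There Lemma \ref{lem:bound} applies to the $\bx_i$, with $\varepsilon\to0$, for any $t=O(e_n)$.

If $\|\bmu-\bmu_0\|^2<a_nU$, then $|\bmu-\bar\bx|_{\bS}\le(a_nU/\sigma_1)^{1/2}+o(e_n)$, uniformly in $\bmu$.
The first bound of Lemma \ref{lem:bound} and \eqref{eq:prior} give
\[
\int R\,d\Pi\ge\exp\Big\{-\frac{na_nU}{2\sigma_1}-nd_n-o(nb_n)\Big\}>0 .
\]
If $\|\bmu-\bmu_0\|>\kappa c_1e_n$, then $|\bmu-\bar\bx|_{\bS}\ge\kappa c_1e_n/\sigma_p^{1/2}-o(e_n)$, again uniformly.
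Since $c_1^2e_n^2=4Ub_n$, the second bound gives
\[
R(\bmu)\le\exp\Big\{-\frac{2\kappa^2nb_nU}{\sigma_p}+o(nb_n)\Big\}.
\]
Divide, and use $\sigma_p<U$ and $a_n+d_n<b_n$.
The logarithm of the posterior probability in \eqref{eq:main} is at most
\[
\frac{nU}{2\sigma_p}\Big\{\frac{\sigma_p}{\sigma_1}a_n+2d_n-4\kappa^2b_n+o(b_n)\Big\}
\le-\frac{nb_n}{2}\{4\kappa^2-\max(\rho,2)-o(1)\}.
\]
As $4\kappa^2>\max(\rho,2)$, the theorem follows. \qed

\subsection*{S.3\quad Proofs of Theorems \ref{thm:sharp}--\ref{thm:lasso}}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Translate so that $\bmu_0={\bf 0}$.

(a) Put $r=\kappa c_1e_n$, $D=\{\|\bmu\|\le r\}$ and $D'=\{r<\|\bmu\|\le4r\}$.
Let the prior density be proportional to $\omega=e^{-nb_n/4}$ on $D$, to $1$ on $D'$, and to $0$ elsewhere.
The ball of radius $c_1e_n/4$ has prior mass at least $\omega(16\kappa)^{-p}$.
Since $p=o(nb_n)$, \eqref{eq:prior} holds with $a_n=b_n/4$ and $d_n=b_n/2$.

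If Condition A fails, there is $\eta>0$ such that, with positive probability, $e_nM_n\ge\eta$ infinitely often.
Take such an $n$, large enough that $t=3r/M_n\le1/2$, and choose $j$ with $\|\bx_j\|=M_n$.
The map $T\bmu=(1-t)\bmu+t\bx_j$ sends $D$ into $D'$ and has Jacobian $(1-t)^p$.
Mixing feasible weights with the point mass at $j$ shows that $R(T\bmu)\ge(1-t)^nR(\bmu)$.
Therefore
\[
\int_{D'}R\,d\bmu\ge(1-t)^{n+p}\int_DR\,d\bmu\ge e^{-4nt}\int_DR\,d\bmu .
\]
If $c_1\eta\ge192\kappa U$, then $4t\le12\kappa c_1e_n^2/\eta\le b_n/4$, so $e^{-4nt}\ge\omega$.
The posterior is then either undefined or gives $D'$ mass at least $1/2$.
When $\limsup e_nM_n=\infty$, we may take $\eta$ as large as we wish, so any $c_1$ will do.

(b) Choose $0<\alpha<1/2$ and $\alpha'>\kappa$ with $(\alpha'/\alpha)^2<\rho$.
Let $\bu_1,\bu_p$ be unit eigenvectors for $\sigma_1,\sigma_p$, and put prior mass $1/2$ at each of $\alpha c_1e_n\bu_1$ and $\alpha'c_1e_n\bu_p$.
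Then \eqref{eq:prior} holds with $a_n=2\alpha b_n$ and $d_n=1/n$.
Apply both bounds of Lemma \ref{lem:bound} at each point, with $t=|\bmu-\bar\bx|_{\bS}$.
By Lemma \ref{lem:slln}, the log posterior odds of the second point are
\[
\tfrac12nc_1^2e_n^2\{\alpha^2/\sigma_1-\alpha'^2/\sigma_p+o(1)\}.
\]
They tend to infinity along any subsequence on which $\sigma_p/\sigma_1\to\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
If $T_i\ge0$ are i.i.d.\ with $ET_1^s<\infty$, then $\max_{i\le n}T_i=o(n^{1/s})$ almost surely, by the Borel--Cantelli lemma.
Let $Q_{iq}=\sum_{j\le q}(X_{ij}-\mu_{0,j})^2$, where $q$ ranges over the values taken by $p_n$.

(a) Put $T_i=\sup_qQ_{iq}^{1/2}/\{q^{1/2}\log(2q)\}$.
The variable $Q_{1q}$ increases with $q$, and $EQ_{1q}^{k/2}\le Cq^{k/2}$.
Grouping $q$ into dyadic blocks gives $ET_1^k\le C'\sum_{l\ge1}l^{-k}<\infty$.
Hence $M_n=o\{p^{1/2}n^{1/k}\log(2p)\}$.

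(b) Put $T_i=\sup_q|Q_{iq}-EQ_{iq}|/q^{1-1/(2k)}$.
Then $ET_1^{2k}\le C\sum_qq^{1-k}<\infty$.
Hence $M_n^2\le Up+o\{p(n/p)^{1/(2k)}\}$, and \eqref{eq:growth} gives $e_nM_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
If $\|\bmu-\bmu_0\|\le r$, then $|\mu_j|\le r$ when $\mu_{0,j}=0$, and $|\mu_j|>r$ otherwise.
Now apply Theorem \ref{thm:mean}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lasso}]
By Condition A, the data eventually lie in $[-n,n]^p$.
Then $R$ vanishes outside this cube, so conditioning the prior on it does not change the posterior.
The conditioned prior is a product of symmetric unimodal densities on $[-n,n]$, so it gives $[-1/n,1/n]^p$ mass at least $n^{-2p}$.
The translate of this small cube by $\bmu_0$ has mass at least $n^{-2p}\exp(-\gamma\|\bmu_0\|_1)$.
Both $p\log n$ and $\gamma$ are $o(ne_n^2)$, and $p/n^2=o(e_n^2)$.
So \eqref{eq:prior} holds for every $c_1>0$.
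Fix any admissible $\kappa$, and apply Theorems \ref{thm:mean} and \ref{thm:select} with $c_1/\kappa$ in place of $c_1$.
\end{proof}

\subsection*{S.4\quad Proof of Theorem \ref{thm:reg}}

Put $H=\max\{1,U^3/(2\tau^2L)\}$, $K=\max\{1,\tau H^{1/2}/L\}$ and $r=c_4e_n$.
The constraint at $\bbeta_0+\bh$ is $\sum_iw_i\bv_i(\bh)={\bf 0}$, where $\bv_i(\bh)=\bx_i\epsilon_i-\bx_i\bx_i^T\bh$.
The following estimates hold almost surely, uniformly in $\|\bh\|\le r$.

Lemma \ref{lem:slln}, applied to the $\bx_i$ and to the $\bx_i\epsilon_i$, gives $\|\bar\bv(\bh)+\bSig\bh\|=o(e_n)$.
It also shows that the sample covariance of the $\bv_i({\bf 0})$ is $\tau^2\bSig+o(1)$.
Condition B gives $e_n\max_i\|\bv_i(\bh)\|\to0$ and $\max_i|\bx_i^T\bh|\to0$.
Hence, uniformly over unit vectors $\bu$,
\[
\frac1n\sum_i[\bu^T\{\bv_i(\bh)-\bv_i({\bf 0})\}]^2\le\max_i(\bx_i^T\bh)^2\cdot\frac1n\sum_i(\bu^T\bx_i)^2\to0 .
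\]
By the triangle inequality for standard deviations, the sample covariance of the $\bv_i(\bh)$ eventually has its eigenvalues in $[\tau^2L,\tau^2U]$.
So Lemma \ref{lem:bound} applies to these vectors, with $\varepsilon\to0$, for any $t=O(e_n)$.

If $\|\bh\|^2<a_nU$, then $\|\bh\|\le r$ and $\|\bar\bv(\bh)\|^2\le a_nU^3+o(b_n)$.
The first bound of Lemma \ref{lem:bound}, at the point ${\bf 0}$, and the prior condition give
\[
\int R\,d\Pi\ge\exp\Big\{-\frac{na_nU^3}{2\tau^2L}-nd_n-o(nb_n)\Big\}\ge\exp[-\{H+o(1)\}nb_n].
\]

Now let $\bbeta=\bbeta_0+s\bu$, where $\|\bu\|=1$ and $s>r$.
Any weights feasible for $\bbeta$ satisfy
\[
\bu^T\sum_iw_i\bv_i(r\bu)=(s-r)\sum_iw_i(\bu^T\bx_i)^2\ge0,
\]
whereas $\bu^T\bar\bv(r\bu)\le-Lr$ for large $n$.
These weights therefore move the mean of the $\bv_i(r\bu)$ by at least $Lr$.
The second bound of Lemma \ref{lem:bound} gives
\[
R(\bbeta)\le\exp\Big[-\{1-o(1)\}\frac{nL^2r^2}{2\tau^2U}\Big]\le\exp[-\{2H-o(1)\}nb_n].
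\]
Dividing proves posterior consistency.
Selection consistency follows as in Theorem \ref{thm:select}. \qed

\subsection*{S.5\quad General triangular arrays}

In the proof of Theorem \ref{thm:mean}, the array of i.i.d.\ rows was used only to show that $\Lambda_n\to0$.
Suppose instead that, for each $n$, the $\bx_i$ are merely independent with common mean and covariance, and that Conditions 1, 2 and A hold.
Put $\pi_n=\sum_i\Pr(e_n\|\bz_i\|>2)$.
Since $\Pr(e_nM_n\le2)\le e^{-\pi_n}$, we have $\pi_n\to0$.
H\"older's inequality gives $\Lambda_n=O\{p(\pi_n/n)^{1-2/k}\}$.
So Theorem \ref{thm:mean} holds, however the samples are linked, whenever $p=O(n^{1-2/k})$.
This is automatic for $k\ge4$.

For $k<4$ the restriction is needed.
Suppose that \eqref{eq:growth} holds and $p/n^{1-2/k}\to\infty$, so that $q=p^{-k/(k-2)}=o(1/n)$.
Let $\bu=p^{-1/2}(1,\ldots,1)^T$ and $\bx_i=({\bf I}-\bu\bu^T){\bf s}_i+\theta_i\bu$.
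Here ${\bf s}_i$ is a vector of independent random signs and, independently, $\theta_i=\pm q^{-1/2}$ with probability $q/2$ each and $\theta_i=0$ otherwise.
Then $\bSig={\bf I}$ and Condition 2 holds.
Since $nq\to0$, the samples can be coupled so that almost surely all the $\theta_i$ vanish for large $n$.
Then $M_n\le p^{1/2}$ and Condition A holds.
But the data lie in a hyperplane, so the posterior is undefined for every prior with a density.

\section*{References}
\begin{description}

\item[] Armagan, A., D.B. Dunson, J. Lee, W.U. Bajwa, and N. Strawn (2013). ``Posterior Consistency in Linear Models under Shrinkage Priors.'' \textit{Biometrika} {\it 100}(4), 1011--1018.

\item[] Chang, J., C.Y. Tang, and Y. Zhu (2024). ``Bayesian Penalized Empirical Likelihood and Markov Chain Monte Carlo Sampling.'' \textit{arXiv:2412.17354}.

\item[] Chen, S.X., L. Peng, and Y.L. Qin (2009). ``Effects of Data Dimension on Empirical Likelihood.'' \textit{Biometrika} {\it 96}(3), 711--722.

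\item[] Cheng, Y., and Y. Zhao (2022). ``Empirical Likelihood Based Bayesian Variable Selection.'' \textit{arXiv:2206.05204}, version of June 2022.

\item[] Duchi, J.C., P.W. Glynn, and H. Namkoong (2021). ``Statistics of Robust Optimization: A Generalized Empirical Likelihood Approach.'' \textit{Mathematics of Operations Research} {\it 46}(3), 946--969.

\item[] Gao, H., J. Hu, P. Liu, and W. Zhou (2026). ``Anytime-Valid Empirical Likelihood Inference from LLM Annotations with Adaptive Human Auditing.'' \textit{arXiv:2611.15197}.

\item[] Hjort, N.L., I.W. McKeague, and I. Van Keilegom (2009). ``Extending the Scope of Empirical Likelihood.'' \textit{Annals of Statistics} {\it 37}(3), 1079--1111.

\item[] Lazar, N.A. (2003). ``Bayesian Empirical Likelihood.'' \textit{Biometrika} {\it 90}(2), 319--326.

\item[] Newey, W.K., and R.J. Smith (2004). ``Higher Order Properties of GMM and Generalized Empirical Likelihood Estimators.'' \textit{Econometrica} {\it 72}(1), 219--255.

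\item[] Owen, A.B. (1988). ``Empirical Likelihood Ratio Confidence Intervals for a Single Functional.'' \textit{Biometrika} {\it 75}(2), 237--249.

\item[] Owen, A.B. (1990). ``Empirical Likelihood Ratio Confidence Regions.'' \textit{Annals of Statistics} {\it 18}(1), 90--120.

\item[] Owen, A.B. (1991). ``Empirical Likelihood for Linear Models.'' \textit{Annals of Statistics} {\it 19}(4), 1725--1747.

\item[] Peng, H., and A. Schick (2013). ``Empirical Likelihood Approach to Goodness of Fit Testing.'' \textit{Bernoulli} {\it 19}(3), 954--981.

\item[] Pinelis, I. (1994). ``Optimum Bounds for the Distributions of Martingales in Banach Spaces.'' \textit{Annals of Probability} {\it 22}(4), 1679--1706.

\item[] Schwartz, L. (1965). ``On Bayes Procedures.'' \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} {\it 4}, 10--26.

\item[] Shen, X., and L. Xu (2026). ``An Improved Dimensional Growth Rate for Empirical Likelihood.'' \textit{arXiv:2612.22418}.

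\item[] Tang, C.Y., and C. Leng (2010). ``Penalized High-dimensional Empirical Likelihood.'' \textit{Biometrika} {\it 97}(4), 905--920.

\item[] Whittle, P. (1960). ``Bounds for the Moments of Linear and Quadratic Forms in Independent Variables.'' \textit{Theory of Probability and Its Applications} {\it 5}(3), 302--305.

\item[] Xi, R., Y. Li, and Y. Hu (2016). ``Bayesian Quantile Regression Based on the Empirical Likelihood with Spike and Slab Priors.'' \textit{Bayesian Analysis} {\it 11}(3), 821--855.

\item[] Yang, Y., and X. He (2012). ``Bayesian Empirical Likelihood for Quantile Regression.'' \textit{Annals of Statistics} {\it 40}(2), 1102--1131.

\end{description}

\end{document}
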